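# HALPERN'S ORIGINAL AVERAGING IN BREGMAN DOUBLE PROJECTION METHODS: RIGHT PROJECTIONS AND A CHARACTERIZATION OF HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bregman double projection methods in which an anchor $u$ enters through an ordinary convex combination, as in Halpern's iteration and in a recent algorithm for split equality variational inequalities. The space is reflexive. The Bregman function $g$ is strongly coercive, and is uniformly smooth and strongly convex on bounded sets.

When $D_g(u,\cdot)$ is uniformly convex on bounded subsets of the feasible set and a Minty solution exists, we prove strong convergence to the *right* Bregman projection of $u$. This covers uniformly continuous mappings that are monotone, or are quasimonotone and nonvanishing with weakly lower semicontinuous norm. For an open set of anchors, this conclusion holds for all problems exactly when the right Bregman balls are convex.

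If $g$ is globally strongly convex and the space is not isomorphic to a Hilbert space, then norm convergence fails for some Lipschitz convex gradient and some weights satisfying Halpern's conditions. Without an anchor, it fails for every such $g$ on every infinite-dimensional space. This settles the problem about Zheng's method left open by Mapharing, Zegeye and Boikanyo. As an application, we compute finite-dimensional reverse information projections from ordinary information projections.

2020 *Mathematics Subject Classification.* 47J25, 47H05, 49J40, 46C15, 90C25.

*Key words and phrases.* Banach spaces, Bregman distance, Halpern iteration, double projection method, right Bregman projection, split equality.

## 1. INTRODUCTION

Let $E$ be a reflexive real Banach space with dual $E^*$, and let $C\subseteq E$ be nonempty, closed and convex. A mapping $T:E\to E^*$ is

1. *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
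2. *quasimonotone* if $\langle Ty,x-y\rangle>0$ implies $\langle Tx,x-y\rangle\ge0$.

The variational inequality problem and its dual, or Minty, problem have the solution sets
$$VI(C,T)=\{z\in C:\langle Tz,y-z\rangle\ge0\ \ \forall y\in C\},$$
$$DVI(C,T)=\{z\in C:\langle Ty,y-z\rangle\ge0\ \ \forall y\in C\}.$$
The second set is closed and convex. For continuous $T$ it lies in the first, with equality if $T$ is also monotone. The split equality problem couples two such problems through bounded linear mappings $A$ and $B$. It asks for a point of
$$\Omega=\{(x^1,x^2)\in DVI(C_1,T_1)\times DVI(C_2,T_2):Ax^1=Bx^2\}.\tag{1.1}$$

Korpelevich's extragradient method [15] needs a Lipschitz constant. Solodov and Svaiter [20] avoided this with a line search that produces a half-space containing the solutions, followed by a second projection. Zheng [24] carried their method to Banach spaces using the Bregman distance $D_g$ of a convex function $g$. Writing $R_k$ for one double projection step, this method is
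$$x_{k+1}=R_kx_k.\tag{1.2}$$
Zheng asserted that (1.2) converges strongly for uniformly continuous quasimonotone mappings. Mapharing, Zegeye and Boikanyo [17] questioned the proof and recorded the problem as open.

The classical way to force norm convergence is due to Halpern [12]; see also Wittmann [22]. One fixes an anchor $u$ and weights $\alpha_k\to0$ with $\sum\alpha_k=\infty$, and puts
$$x_{k+1}=\alpha_ku+(1-\alpha_k)R_kx_k.\tag{1.3}$$
In the Bregman setting, Kohsaka and Takahashi [14], Suantai, Cho and Cholamjiak [21], and many others replace (1.3) by
$$\nabla g(x_{k+1})=\alpha_k\nabla g(u)+(1-\alpha_k)\nabla g(R_kx_k).\tag{1.4}$$
The limit is then the left projection of $u$, that is, the minimizer of $D_g(\cdot,u)$ over the solution set.

The split equality method [17, Algorithm 3.2] is defined with Halpern's original combination (1.3), and [17, Theorem 3.14] states that it converges to the left projection. The proof uses (1.4) in its main estimate and (1.3) elsewhere. The two formulas agree when $g$ is quadratic, but not in general. This leads to three questions.

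1. *When does Halpern's original iteration (1.3) converge in a Bregman geometry, and what is its limit?*
2. *Which Banach spaces carry a function $g$ for which (1.3) always converges strongly?*
3. *Does Zheng's method (1.2) converge strongly?*

We answer them for the functions $g$ of Definition 2.1, which include those of [17], and for mappings satisfying $(H_2)$ below.

- If $D_g(u,\cdot)$ is uniformly convex on bounded subsets of the feasible set and $\Omega\ne\emptyset$, the split equality method converges strongly to the minimizer of $D_g(u,\cdot)$ over $\Omega$ (Theorem 3.6). For an open set of anchors, quasiconvexity of the functions $D_g(u,\cdot)$ is the exact condition (Theorem 3.7). In dimension at least two, the limit stated in [17] is correct for all problems only if $g$ is quadratic (Corollary 3.8).
- Some globally strongly convex $g$ makes (1.3) converge strongly for all problems and all weights if and only if $E$ is isomorphic to a Hilbert space (Corollary 3.14). If $g$ is $C^3$ and not quadratic on a disc in some plane, as in $L^p$ with $1<p<2$, then for *every* weight sequence there is a divergent planar example (Theorem 3.10).
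- For every globally strongly convex $g$ on an infinite-dimensional space, (1.2) fails to converge in norm for some Lipschitz gradient of a convex function (Theorem 3.13).

None of the negative results concerns the variant (1.4).

Convexity of $D_g(u,\cdot)$ was studied by Bauschke and Borwein [2], and right projections in [4, 5]. The right Bregman nonexpansive operators of [18] decrease $D_g(\cdot,z)$, and ordinary averaging for them is the conjugate form of (1.4). Our operators decrease $D_g(z,\cdot)$, and we know of no earlier analysis of this mixed case.

The positive result uses an observation from information geometry, due to Fujiwara and Amari [10]: the gradient flow of a canonical divergence follows geodesics. It makes (1.3) a relative of Yamada's hybrid steepest descent method [23]. We give a version of this observation that needs no second derivatives.

Failure of norm convergence in Hilbert space is known for the proximal point method [11], alternating projections [13] and the Douglas–Rachford method [7]. From such examples we borrow the idea of turning slowly into new directions. The step that detects Hilbert space rests on Kwapień's theorem [16], in the spirit of [9].

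Section 2 collects background material. Section 3 contains the algorithms and the main theorems. Applications are given in Section 4, an explicit example in Section 5, and conclusions in Section 6.

## 2. PRELIMINARIES

The Bregman distance of a differentiable convex function $g:E\to\mathbb R$ is
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$
We write $D$ when $g$ is understood.

**Definition 2.1.** A convex Fréchet differentiable function $g:E\to\mathbb R$ is *admissible* if

1. $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
2. $\nabla g$ is uniformly continuous on bounded sets;
3. for each bounded set there is $\beta>0$ such that $D(x,y)\ge\beta\|x-y\|^2$ on that set.

It is *globally admissible* if one $\beta$ works on all of $E$.

The functions used in [17] are globally admissible. An example is $\frac12\|\cdot\|^2$ on $L^p$, $1<p\le2$. On these spaces $\frac1p\|\cdot\|^p$ is admissible.

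**Lemma 2.2.** *Let $g$ be admissible.*

(a) *$\nabla g$ is a bijection onto $E^*$, and its inverse is Lipschitz on bounded sets.*

(b) *If $\{z_k\}$ and $\{D(z_k,x_k)\}$ are bounded, so is $\{x_k\}$.*

(c) *On bounded sets, $D$ is uniformly continuous, and $D(x_k,y_k)\to0$ if and only if $x_k-y_k\to0$.*

*Proof.* Condition (2) makes $\nabla g$ and $g$ bounded on bounded sets, and (c) follows from (2) and (3). Each function $g-\xi$, $\xi\in E^*$, has a unique minimizer, so $\nabla g$ is bijective. Since $\|\nabla g(x)\|\,\|x\|\ge g(x)-g(0)$, the inverse is bounded on bounded sets, and (3) gives (a). Finally,
$$D(z,x)\ge g(z)+\|\nabla g(x)\|-\sup_{\|w-z\|\le1}g(w),$$
which gives (b). ∎

We shall often use the three point identity
$$D(z,x)-D(z,y)-D(y,x)=\langle\nabla g(y)-\nabla g(x),z-y\rangle.\tag{2.1}$$
It shows that $D(u,\cdot)$ is strictly increasing along each ray issuing from $u$.

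The *left projection* $p=\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$. The mapping $\Pi_C$ is continuous, and for $w\in C$ we have (see [3])
$$\langle\nabla g(x)-\nabla g(p),w-p\rangle\le0,\qquad D(w,p)+D(p,x)\le D(w,x).\tag{2.2}$$
If $D(u,\cdot)$ has a unique minimizer over $C$, we call it the *right projection* and denote it by $\overrightarrow\Pi_Cu$. The sublevel sets of $D(u,\cdot)$ are the *right balls* centred at $u$.

**Lemma 2.3** (Kwapień [16]). *A Banach space is isomorphic to a Hilbert space if and only if there is $M$ such that, for all finite families $\{h_i\}$ and independent random signs $\epsilon_i$,*
$$M^{-1}\sum\|h_i\|^2\le\mathbb E\Big\|\sum\epsilon_ih_i\Big\|^2\le M\sum\|h_i\|^2.$$

**Lemma 2.4** ([6, Section 2.6]). *A bijection between real affine planes that maps collinear triples to collinear triples is affine.*

## 3. MAIN RESULTS

We use the following conditions, where $i=1,2$.

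$(H_1)$ $C_i$ is a nonempty closed convex subset of a reflexive real Banach space $E_i$. The mappings $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear, and $J$ is a selection of the normalized duality mapping of the Banach space $E_3$.

$(H_2)$ $T_i:E_i\to E_i^*$ is uniformly continuous on bounded sets. Either it is monotone, or it is quasimonotone, has no zero in $C_i$, and $\|T_i(\cdot)\|$ is weakly sequentially lower semicontinuous.

$(H_3)$ $g_i$ is admissible on $E_i$.

$(H_4)$ The set $\Omega$ in (1.1) is nonempty.

$(H_5)$ $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

Throughout, $\gamma,\sigma\in(0,1)$ and steps $\lambda_k\in[\underline\lambda,1]$, with $\underline\lambda>0$, are fixed arbitrarily.

**Algorithm 3.1** (one double projection step for $g,C,T$ [20, 24]). Let $a\in C$.

**Step 1.** Compute $p=\Pi_C(\nabla g)^{-1}(\nabla g(a)-\lambda_kTa)$. Equivalently, $p$ minimizes $D(\cdot,a)+\lambda_k\langle Ta,\cdot\rangle$ over $C$.

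**Step 2.** Put $d=a+\gamma^m(p-a)$, where $m\ge0$ is the least integer for which
$$\langle Ta-Td,a-p\rangle\le\sigma D(p,a).$$

**Step 3.** Put $R_ka=\Pi_{C\cap H}a$, where $H=\{x:\langle Td,x-d\rangle\le0\}$.

The line search stops at once if $p=a$, and stops by continuity otherwise.

For the split problem let $E=E_1\times E_2$, $C=C_1\times C_2$, $g(x)=g_1(x^1)+g_2(x^2)$ and $Lx=Ax^1-Bx^2$. Then $g$ is admissible on $E$.

**Algorithm 3.2** ([17, Algorithm 3.2], in product notation). Choose $x_0\in E$ and $u\in C$.

**Step 1.** Compute $b_k=(\nabla g)^{-1}(\nabla g(x_k)-\rho_kL^*JLx_k)$ and $a_k=\Pi_Cb_k$. The numbers $\rho_k$ stay in a compact subinterval of $(0,\infty)$ and satisfy
$$D(x_k,b_k)\le\tfrac12\rho_k\|Lx_k\|^2.\tag{3.1}$$

**Step 2.** Obtain $v_k$ by applying Algorithm 3.1 to each component of $a_k$.

**Step 3.** Put $x_{k+1}=\alpha_ku+(1-\alpha_k)v_k$.

**Remark 3.1.** If $\beta$ is a convexity constant on a set containing $x_k$ and $b_k$, then
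$$D(x_k,b_k)\le\rho_k^2\|L^*JLx_k\|^2/(2\beta).$$
Hence the step rule of [17] implies (3.1). For any admissible $g$ one may instead halve $\rho_k$, starting from $1$, until (3.1) holds. Along bounded iterates these steps stay away from zero, and our proof of boundedness uses only (3.1).

A single variational inequality is the case $E_2=\{0\}$, $A=0$, $x_0\in C$. Algorithm 3.2 then reduces to (1.3), with $\Omega=DVI(C,T)$.

The next lemma follows the usual analysis of the method [20, 24, 17].

**Lemma 3.2.** *Let $g$ be admissible and let $T$ satisfy $(H_2)$.*

(a) *$D(z,R_ka)+D(R_ka,a)\le D(z,a)$ for $a\in C$ and $z\in DVI(C,T)$.*

(b) *If, along a subsequence, $a_k\in C$, $a_k\rightharpoonup\bar a$ and $R_ka_k-a_k\to0$, then $\bar a\in DVI(C,T)$.*

*Proof.* Since $DVI(C,T)\subseteq C\cap H$, part (a) follows from (2.2).

For (b), the corresponding points $p_k$, $d_k$ and $Td_k$ are bounded, by (2.2) and Lemma 2.2. Also (2.2) gives $\langle Ta_k,a_k-p_k\rangle\ge D(p_k,a_k)$. Therefore
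$$\gamma^{m_k}(1-\sigma)D(p_k,a_k)\le\langle Td_k,a_k-d_k\rangle\le\langle Td_k,a_k-R_ka_k\rangle\to0.$$
If $D(p_k,a_k)$ stayed away from zero along a subsequence, then $\gamma^{m_k}\to0$ there. The failure of the test at $m_k-1$ would then contradict uniform continuity of $T$. Thus $p_k-a_k\to0$, and (2.2) yields
$$\liminf\langle Ta_k,w-a_k\rangle\ge0\qquad(w\in C).$$
For monotone $T$ this implies $\langle Tw,w-\bar a\rangle\ge0$.

In the other case $\liminf\|Ta_k\|\ge\|T\bar a\|>0$. Hence there are $h_k\to0$ with $\langle Ta_k,w+h_k-a_k\rangle>0$. Quasimonotonicity gives $\langle T(w+h_k),w+h_k-a_k\rangle\ge0$, and we pass to the limit. ∎

The key to the positive results is a reciprocity: the effect on $D(z,\cdot)$ of moving towards $u$ is determined by the effect on $D(u,\cdot)$ of moving towards $z$. From now on,
$$F=D(u,\cdot).$$

**Lemma 3.3.** *Let $y,u,z\in E$, $\alpha\in(0,1)$, $y_\alpha=\alpha u+(1-\alpha)y$ and $\kappa\in\mathbb R$. Suppose that*
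$$F(x+\tau(z-x))\le F(x)+\kappa\tau\qquad\text{for }x\in[y,y_\alpha],\ 0\le\tau\le\tfrac12.$$
*Then*
$$D(z,y_\alpha)\le D(z,y)+\kappa\log\frac1{1-\alpha}.$$

*Proof.* For $s,t\ge0$ define
$$X(s,t)=\frac{y+su+tz}{1+s+t},\qquad G(s,t)=sg(u)+tg(z)-(1+s+t)g(X(s,t)).$$
The function $G$ is $C^1$, with $\partial_sG=D(u,X)$ and $\partial_tG=D(z,X)$. Put $s_1=\alpha/(1-\alpha)$, so that $X(s_1,0)=y_\alpha$. Evaluating $G(s_1,t)-G(s_1,0)-G(0,t)+G(0,0)$ in two ways gives
$$\int_0^t\big[D(z,X(s_1,r))-D(z,X(0,r))\big]dr=\int_0^{s_1}\big[F(X(s,t))-F(X(s,0))\big]ds.$$
Now $X(s,t)=X(s,0)+\frac t{1+s+t}(z-X(s,0))$. For $t\le1$ the right side is therefore at most $\kappa t\int_0^{s_1}(1+s+t)^{-1}ds$. Divide by $t$ and let $t\downarrow0$. ∎

We say that $F$ has *property (Q) on $C$* if, for each bounded $S\subseteq C$ and each $\varepsilon>0$, there is $c>0$ such that
$$F(x+\tau(z-x))\le F(x)-c\tau\qquad(0\le\tau\le\tfrac12)\tag{Q}$$
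whenever $x,z\in S$, $\|x-z\|\ge\varepsilon$ and $F(z)\le F(x)+c$.

**Lemma 3.4.** *Let $g$ be admissible. Each of the following implies (Q):*

(a) *$F$ is uniformly convex on bounded subsets of $C$;*

(b) *$D(u',\cdot)$ is quasiconvex on $C$ for all $u'$ in a neighbourhood of $u$.*

*Proof.* We may take $S$ convex. Let $x,z\in S$, $\|x-z\|\ge\varepsilon$, and $m=(x+z)/2$.

(a) There is $c>0$, depending only on $S$ and $\varepsilon$, with $F(m)\le\frac12(F(x)+F(z))-c$. If $F(z)\le F(x)+c$, then $F(m)\le F(x)-c/2$. Convexity on $[x,m]$ gives (Q).

(b) Let $\beta$ be a convexity constant on $S$. Choose $s\in(0,1]$, depending only on $S$, so that $u+s(u-m)$ and $u+s'(x-m)$, for $0<s'\le s$, lie in the neighbourhood. Up to an additive constant,
$$D(u+s(u-m),\cdot)=(1+s)F-sD(m,\cdot).$$
Quasiconvexity of this function gives
$$F(m)\le\max\{F(x),F(z)\}-2\delta,\qquad\delta=s\beta\varepsilon^2/16.$$
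Thus $F(z)\le F(x)+\delta$ implies $F(m)\le F(x)-\delta$.

Next choose $s'\in(0,s]$, uniformly on $S$, with $s'\langle\nabla g(m)-\nabla g(x),m-x\rangle\le\delta$. Up to a constant,
$$D(u+s'(x-m),\cdot)=F+s'\langle\nabla g(\cdot),m-x\rangle.$$
This quasiconvex function is no larger at $m$ than at $x$. At $y=x+\tau(z-x)\in[x,m]$ we obtain
$$F(y)\le F(x)-s'\langle\nabla g(y)-\nabla g(x),m-x\rangle\le F(x)-s'\beta\varepsilon^2\tau.$$
Take $c=\min\{\delta,s'\beta\varepsilon^2\}$. ∎

**Theorem 3.5.** *Let $g$ be admissible, let $u\in C$, and assume (Q) and $(H_5)$. Let $\Omega\subseteq C$ be any nonempty closed convex set. Then $z=\overrightarrow\Pi_\Omega u$ exists. Suppose that $v_k\in C$, $x_{k+1}=\alpha_ku+(1-\alpha_k)v_k$, and*

(i) *$\delta_k:=D(z,x_k)-D(z,v_k)\ge0$;*

(ii) *if $\{x_k\}$ is bounded and $\delta_k\to0$ along a subsequence, then all weak cluster points of $v_k$ along that subsequence lie in $\Omega$.*

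*Then $x_k\to z$ in norm.*

*Proof.* By (Q), the value of $F$ at the midpoint of two distinct points of $C$ is less than the larger endpoint value. Since $F$ is continuous, it is quasiconvex on $C$, and hence weakly lower semicontinuous there. Its sublevel sets are bounded, so it has exactly one minimizer $z$ over $\Omega$.

Put $s_k=D(z,x_k)$. If $F(x_{k+1})\ge F(z)$, then $F\ge F(z)$ on $[v_k,x_{k+1}]$, because $F$ decreases towards $u$. Quasiconvexity and Lemma 3.3 with $\kappa=0$ give $s_{k+1}\le s_k$. Otherwise $x_{k+1}$ lies in the bounded set $\{F\le F(z)\}$. Hence $\{s_k\}$, $\{x_k\}$ and $\{v_k\}$ are bounded, and $x_{k+1}-v_k\to0$.

Fix $\varepsilon>0$, and take $c$ from (Q) for the convex hull of $z$, $u$ and all $v_k$. We claim that, for all large $k$,
$$\|x_{k+1}-z\|\le2\varepsilon\qquad\text{or}\qquad s_{k+1}\le s_k-c\alpha_k.\tag{3.2}$$
Suppose both alternatives fail along a subsequence. There
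$$\delta_k<c\alpha_k+s_{k+1}-D(z,v_k)\to0.$$
By (ii) and weak lower semicontinuity, $\liminf F(v_k)\ge F(z)$ along it. For its large indices, every $x\in[v_k,x_{k+1}]$ thus satisfies $F(z)\le F(x)+c$ and $\|x-z\|\ge\varepsilon$. Lemma 3.3 with $\kappa=-c$ gives $s_{k+1}\le s_k-c\alpha_k$, a contradiction.

Since $\sum\alpha_k=\infty$, the first alternative in (3.2) occurs infinitely often. Therefore
$$\limsup s_k\le\sup\{D(z,x):\|x-z\|\le2\varepsilon\}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Theorem 3.6.** *Assume $(H_1)$–$(H_5)$, and let $D_g(u,\cdot)$ have property (Q) on $C$. Then Algorithm 3.2 converges strongly to $\overrightarrow\Pi_\Omega u$.*

*Proof.* For $z\in\Omega$, identity (2.1) and $Lz=0$ give
$$D(z,b_k)=D(z,x_k)+D(x_k,b_k)-\rho_k\|Lx_k\|^2.$$
Combining this with (3.1), (2.2) and Lemma 3.2(a), we get
$$D(z,x_k)-D(z,v_k)\ge\tfrac12\rho_k\|Lx_k\|^2+D(a_k,b_k)+D(v_k,a_k).$$
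This proves (i) of Theorem 3.5. If $\{x_k\}$ is bounded, so are $\{b_k\}$, $\{a_k\}$ and $\{v_k\}$. If the left side also tends to zero along a subsequence, then so do $Lx_k$, $x_k-b_k$, $b_k-a_k$ and $a_k-v_k$. Weak continuity of $L$ and Lemma 3.2(b) now give (ii). ∎

In the rest of this section we treat a single variational inequality. Counterexamples for it are also counterexamples for the split problem. We first show that convexity of the right balls is the exact condition.

**Theorem 3.7.** *Let $g$ be admissible, let $K\subseteq E$ be closed and convex, and let $U\subseteq K$ be open in $E$. The following are equivalent.*

(a) *$D(u,\cdot)$ is quasiconvex on $K$ for every $u\in U$.*

(b) *Iteration (1.3) converges strongly to $\overrightarrow\Pi_{DVI(C,T)}u$ whenever $C\subseteq K$ is closed and convex, $u\in C\cap U$, $x_0\in C$, $DVI(C,T)\ne\emptyset$, and $(H_2)$ and $(H_5)$ hold.*

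(c) *For all such data in which $C$ is a triangle and $T$ is a nonzero constant, (1.3) has a limit that does not depend on $x_0$.*

*Proof.* Lemma 3.4 and Theorem 3.6 give (a)⇒(b), and (b)⇒(c) is clear.

Suppose (a) fails for $u\in U$. Then there is a segment $y(s)=a+se$, $0\le s\le1$, in $K$, with $b=y(1)$, and there is $\bar s$ such that
$$F(y(\bar s))>\max\{F(a),F(b)\}.$$
Since $F$ increases along rays from $u$, the points $u,a,b$ are not collinear. Let $C$ be their convex hull. Choose a constant $T$ with $\langle T,e\rangle=0$ and $\langle T,u-a\rangle=M>0$. Then $DVI(C,T)=[a,b]$.

The functions $D(\cdot,x)$, $x\in C$, have a common Lipschitz constant $\Lambda$ on $C$. Take $M>\Lambda\operatorname{diam}(C)/\underline\lambda$. Moving from a point of $[a,b]$ towards $u$ then strictly increases $D(\cdot,x)+\lambda_k\langle T,\cdot\rangle$. Hence $p\in[a,b]$ in Algorithm 3.1. Moreover $d=p$ and $C\cap H=[a,b]$, so $R_k=\Pi_{[a,b]}$.

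Define
$$\psi_\alpha(s)=\langle\nabla g(\alpha u+(1-\alpha)y(s))-\nabla g(y(s)),e\rangle.$$
If $\psi_\alpha(r)\le0$ and $s\le r$, monotonicity of $\nabla g$ gives
$$\langle\nabla g(\alpha u+(1-\alpha)y(s)),e\rangle\le\langle\nabla g(y(r)),e\rangle.$$
So the mapping $v\mapsto\Pi_{[a,b]}(\alpha u+(1-\alpha)v)$ leaves $y([0,r])$ invariant. Likewise it leaves $y([r,1])$ invariant if $\psi_\alpha(r)\ge0$.

To find such points we use the scaled Jensen differences (compare [19])
$$F_\alpha(y)=\alpha^{-1}\big[\alpha g(u)+(1-\alpha)g(y)-g(\alpha u+(1-\alpha)y)\big].$$
They converge pointwise to $F$ as $\alpha\downarrow0$, and $\frac d{ds}F_\alpha(y(s))=-\frac{1-\alpha}\alpha\psi_\alpha(s)$.

By continuity there are an increasing sequence $r_j$ and a decreasing sequence $r'_j$ in $(0,1)$, with $\sup r_j<\bar s<\inf r'_j$, along both of which $F(y(\cdot))$ strictly increases. For a sufficiently small $\nu_j\in(0,1/j)$, the mean value theorem gives a point of $(r_j,r_{j+1})$ where $\psi_{\nu_j}<0$ and a point of $(r'_{j+1},r'_j)$ where $\psi_{\nu_j}>0$.

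Let $\{\alpha_k\}$ consist of $\lceil1/\nu_j\rceil$ copies of $\nu_j$, for $j=1,2,\dots$ in turn. Then $(H_5)$ holds. The points $R_kx_k$ stay in $y([0,\sup r_j])$ when $x_0=a$, and in $y([\inf r'_j,1])$ when $x_0=b$. As $x_{k+1}-R_kx_k\to0$, the two runs have no common limit. Thus (c) fails. ∎

**Corollary 3.8.** *Let $\dim E\ge2$ and let $g$ be admissible. Consider all data allowed in Theorem 3.7(b) with $K=U=E$. The following are equivalent:*

(a) *(1.3) always converges to the left projection $\Pi_{DVI(C,T)}u$;*

(b) *(1.3) always converges to a limit independent of $x_0$;*

(c) *$g$ is quadratic, that is, $\nabla g$ is affine.*

*Proof.* If $g$ is quadratic, $D$ is symmetric and convex in each variable, so Theorem 3.7 gives (a). Clearly (a)⇒(b).

Assume (b). By Theorem 3.7, each function $t^{-1}[D(te,\cdot)-g(te)]$, with $t>0$ and $e\in E$, is quasiconvex. Letting $t\to\infty$ shows that $-\langle\nabla g(\cdot),e\rangle$ is quasiconvex for every $e$. By separation, $\nabla g$ maps each segment $[x,y]$ into $[\nabla g(x),\nabla g(y)]$.

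On any affine plane, the gradient of the restriction of $g$ is thus a bijection preserving collinearity. It is affine by Lemma 2.4. Every line lies in a plane parallel to $e$, so $\langle\nabla g(\cdot),e\rangle$ is affine for every $e$. ∎

We now turn to the existence of a limit. The constructions alter $T$ slightly, infinitely many times, and need the following stability property.

**Lemma 3.9.** *Let $g$ be admissible, with $D(x,y)\ge\beta\|x-y\|^2$ on $C$. Let $\mathcal T$ be the class of $\sigma\beta$-Lipschitz gradients of convex functions on $E$ that have a zero in $C$, with the topology of uniform convergence on bounded sets. Then $R_ka$ is jointly continuous in $(T,a)\in\mathcal T\times C$. Consequently each iterate $x_n$ of (1.3) depends continuously on $T\in\mathcal T$ and $\alpha_0,\dots,\alpha_{n-1}\in[0,1)$.*

*Proof.* For $T\in\mathcal T$ the line search accepts $m=0$, so $d=p$. Let $(T_n,a_n)\to(T,a)$, and let $q_n$ and $q$ be the corresponding outputs. We have $p_n\to p$ and $D(q_n,a_n)\le D(p_n,a_n)$. Hence $\{q_n\}$ is bounded, and $q_n\to a=q$ if $p=a$.

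If $p\ne a$, then $\langle Tp,a-p\rangle\ge(1-\sigma)D(p,a)>0$, so $Tp\ne0$. Write $T=\nabla f$, and let $z\in C$ be a zero of $T$. Then $\langle Tp,z-p\rangle\le f(z)-f(p)<0$. Each point $q+t(z-q)$, $0<t<1$, therefore belongs to $C\cap H_n$ for large $n$. It follows that $\limsup D(q_n,a)\le D(q,a)$.

All weak cluster points of $\{q_n\}$ lie in $C\cap H$. So (2.2) gives $\liminf\langle\nabla g(q)-\nabla g(a),q_n-q\rangle\ge0$. By (2.1), $D(q_n,q)\to0$. ∎

If $C$ lies in a closed affine subspace, Algorithm 3.1 depends only on the restrictions of $g$ and of the functionals $Tx$ to that subspace. We may therefore build examples inside subspaces.

**Theorem 3.10.** *Let $g$ be admissible. Suppose that its restriction to an affine plane $P$ is $C^3$ near a point at which its third derivative is nonzero. For every sequence satisfying $(H_5)$ there are a compact convex set $C\subseteq P$, an anchor $u\in C$, and a Lipschitz gradient $T$ of a convex function, with a zero in $C$, such that (1.3) with $x_0=u$ has two distinct cluster points.*

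*Proof.* We work in $P$; the convex function is extended to $E$ by a continuous affine projection onto $P$. Choose Euclidean coordinates in which the given point is $0$ and $g''(0)=I$.

The cubic form $g'''(0)$ is odd and nonzero, so it is not constant on the unit circle. Hence there is an orthonormal pair $e,n$ with $g'''(0)(e,e,n)<0$. Write points as $se+rn$, and put $u=-tn$ with $t>0$ large. Since $\nabla F(x)=g''(x)(x-u)$,
$$F_s(0)=0,\qquad F_r(0)=t>0,\qquad F_{ss}(0)=1+t\,g'''(0)(e,e,n)<0.$$

By the implicit function theorem, near $0$ the curves $F=F(0)-\kappa$ are graphs $r=\psi(s,\kappa)$, where $\psi$ is $C^2$ and $\psi_{ss}>0$. Choose a small rectangle $Q=[-\delta,\delta]\times[-\delta',\delta']$ on which this description holds, $F_r>0$, and $|\psi(s,0)|<\delta'$. For small $\varepsilon>0$ define
$$\Omega_j=\big\{(s,r)\in Q:F(s,r)\ge F(0)-\varepsilon3^{-j}\big(2+(-1)^js/\delta\big)\big\}.$$
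These sets decrease with $j$ and contain $0$. They are convex, because their lower boundaries are $C^2$-close to the graph of $\psi(\cdot,0)$.

Let $z_j$ be the end of the lower boundary of $\Omega_j$ at which $s=(-1)^j\delta$. Then
$$\text{each }x\in\Omega_j\setminus\{z_j\}\text{ admits }w\in\Omega_j\text{ with }\langle\nabla F(x),w-x\rangle<0.\tag{3.3}$$
Indeed, above the lower boundary one moves downwards. On it, $F$ is a nonconstant affine function of $s$, and one takes a nearby boundary point in the direction of $z_j$.

Put $C=\operatorname{conv}(Q\cup\{u\})$, let $\beta$ be a convexity constant on $C$, and let
$$T_j=\nabla\sum_{i\le j}\tfrac12\omega_i\operatorname{dist}(\cdot,\Omega_i)^2,\qquad\omega_i>0,\quad\sum\omega_i<\sigma\beta.$$
Then $T_j\in\mathcal T$ and $DVI(C,T_j)=\Omega_j$. We claim that $z_j$ is a cluster point of the run for $T_j$.

Write $v_k=R_kx_k$ and $W(x)=\min_{z\in\Omega_j}D(z,x)$. Lemma 3.2(a) gives
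$$W(x_{k+1})\le W(x_k)-D(v_k,x_k)+o(1).$$
For each $\eta>0$, Lemma 3.2(b) and compactness keep $D(v_k,x_k)$ away from zero at the large indices where $W(x_k)\ge\eta$. Hence $W(x_k)\to0$, and both $x_k$ and $v_k$ approach $\Omega_j$.

Near $Q$ the functions $F$ and $D(z,\cdot)$ are $C^2$. So there is $M>0$ such that, for $z\in\Omega_j$ and large $k$,
$$\begin{aligned}D(z,v_{k+1})\le D(z,x_{k+1})&=D(z,v_k)+\alpha_k\langle\nabla F(v_k),z-v_k\rangle+O(\alpha_k^2)\\&\le D(z,v_k)+\alpha_k\big[F(z)-F(v_k)+MD(z,v_k)+o(1)\big].\end{aligned}$$
Let $\bar x$ be a cluster point of $\{v_k\}$ with $F(\bar x)=\liminf F(v_k)$. If $\bar x\ne z_j$, use (3.3) to choose $z=\bar x+\tau(w-\bar x)$ with
$$\Delta:=F(\bar x)-F(z)>2MD(z,\bar x).$$
This is possible because the left side is of order $\tau$ and the right side is $O(\tau^2)$. There are arbitrarily large $k$ with $MD(z,v_k)<\Delta/2$. From such an index on, induction gives $D(z,v_{k+1})\le D(z,v_k)-\alpha_k\Delta/4$. This contradicts $\sum\alpha_k=\infty$. Since $x_{k+1}-v_k\to0$, the claim follows.

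Now choose the weights successively. Given $T_j$, pick $n_j>n_{j-1}$ with $\|x_{n_j}-z_j\|<\delta/2$. By Lemma 3.9 this inequality persists if the sum of all later weights is small enough, and we impose this restriction. For $T=\lim T_j$, the first coordinate of $x_{n_j}$ is alternately above $\delta/2$ and below $-\delta/2$. ∎

For $1<p<2$, Theorem 3.10 applies to $\frac12\|\cdot\|^2$ and $\frac1p\|\cdot\|^p$ on every $L^p$ space of dimension at least two. One takes the plane spanned by two disjointly supported functions.

Without smoothness we need a different mechanism. The next lemma provides points at which a step towards the anchor pushes the iterate away from a solution.

**Lemma 3.11.** *Let $g$ be admissible on a separable space $E$ that is not isomorphic to a Hilbert space. There are $z,u\in E$ such that, for every $n\ge1$, the points $y$ satisfying*
$$\langle\nabla g(\nu u+(1-\nu)y)-\nabla g(y),y-z\rangle>0\quad\text{for some }\nu\in(0,1/n)\tag{3.4}$$
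*are dense in $E$.*

*Proof.* The set $G_n$ of triples $(y,z,u)$ satisfying (3.4) is open. It suffices to show that it is dense. Indeed, for each set $O$ in a countable base, the pairs $(z,u)$ admitting a suitable $y\in O$ then form a dense open set, and Baire's theorem applies.

Suppose $G_n$ is not dense. Write $a=u-y$ and $b=z-y$. There are closed balls of some radius $\rho>0$, centred at $y_0,a_0,b_0$, such that
$$\langle\nabla g(y+\nu a)-\nabla g(y),b\rangle\ge0$$
for all $y,a,b$ in these balls and $0<\nu<1/n$. By subdivision this holds for every $\nu\ge0$ such that $y+\nu a$ also lies in the first ball. Put $\varphi=\langle\nabla g(\cdot),b_0\rangle$. Minimizing over $b$ gives
$$\rho\|\nabla g(y+\nu a)-\nabla g(y)\|\le\varphi(y+\nu a)-\varphi(y).\tag{3.5}$$

Let $y$ be close to $y_0$, let $h\ne0$ be small, and put $t=\|h\|/\rho$. Inequality (3.5) applies to both steps of each of the paths
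$$y-ta_0\to y+h\to y+ta_0,\qquad y-ta_0\to y\to y+ta_0.$$
Therefore
$$\rho\|\nabla g(y+h)-\nabla g(y)\|\le2\big[\varphi(y+ta_0)-\varphi(y-ta_0)\big].$$
For a small fixed $\ell>0$, define $\tilde g(y)=\ell^{-1}\int_0^\ell g(y+sa_0)\,ds$. Replace $y$ by $y+sa_0$ in the last inequality and integrate. The integral of the bracket is at most $4t\sup|\varphi|$, with the supremum taken over the first ball. Thus $\nabla\tilde g$ is Lipschitz near $y_0$. Averaging preserves strong convexity, so on a ball about $y_0$
$$\beta\|x-y\|^2\le D_{\tilde g}(x,y)\le M\|x-y\|^2.$$

Given $h_1,\dots,h_N$, scale them so that all the sums $S_j=y_0+\sum_{i\le j}\epsilon_ih_i$ lie in this ball. Then
$$\mathbb E\,D_{\tilde g}(S_N,S_0)=\mathbb E\,\tilde g(S_N)-\tilde g(S_0)=\sum_j\mathbb E\,D_{\tilde g}(S_j,S_{j-1}).$$
This gives the inequalities of Lemma 2.3 with constant $M/\beta$, a contradiction. ∎

For the final construction, let $g$ be globally admissible with constant $\beta$, let $C=E$, and fix $x_0$ and $u$. Subtracting an affine function from $g$ changes neither $D$ nor the algorithm. We therefore assume $g(0)=0$ and $\nabla g(0)=0$. Put $V=D(0,\cdot)$. Then $g\ge0$, and
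$$D(w,x)=g(w)+V(x)-\langle\nabla g(x),w\rangle.\tag{3.6}$$

A *state* $\mathcal S$ consists of a finitely supported sequence $\alpha_k\in[0,1)$ and a mapping given by a finite sum
$$Tx=\sum_i\omega_i\max\{\langle\xi_i,x\rangle,0\}\,\xi_i,\qquad\xi_i\in E^*,\ \omega_i>0,$$
whose *weight* $\sum\omega_i\|\xi_i\|^2$ is less than $\sigma\beta$. Then $T\in\mathcal T$, and its solution set is the cone
$$K=\{x:\langle\xi_i,x\rangle\le0\text{ for all }i\}.$$

Consider the run (1.3) of a state after the last nonzero $\alpha_k$. By Lemma 3.2(a), $D(w,x_k)$ is nonincreasing for each $w\in K$. Apply (3.6) at $0$, and at $tw$ with $t\to\infty$. On this part of the run we find that
$$V(x_k)\text{ is nonincreasing, and }\langle\nabla g(x_k),w\rangle\text{ is nondecreasing for each }w\in K.\tag{3.7}$$
The increments of $\nabla g(x_k)$ lie in the finite-dimensional span of the $\xi_i$, so the run has a norm cluster point. By Lemma 3.2 this point lies in $K$, and the run converges to it. We denote it by $x(\mathcal S)$.

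Call $y$ *interior* for $\mathcal S$ if $\langle\xi_i,y\rangle<0$ for all $i$. The next lemma turns the limit onto a prescribed ray at almost no cost in $V$.

**Lemma 3.12.** *Let $y$ be interior for $\mathcal S$, with $\langle\nabla g(x(\mathcal S)),y\rangle>0$. Let $t>0$ satisfy $V(ty)=V(x(\mathcal S))$. By adding finitely many terms of arbitrarily small total weight to $T$, one obtains states $\mathcal S'$ for which $y$ is interior and $x(\mathcal S')$ is arbitrarily close to $ty$.*

*Proof.* Put $c(x)=\langle\nabla g(x),y\rangle$ and $x^0=x(\mathcal S)$. Fix $\eta\in(0,1)$. Let $M$ bound $|c|$ on the bounded set $Z=\{V\le V(x^0)+1\}$, and put $\theta=\eta/(4M)$. Choose $\kappa_j>0$ with $\sum\kappa_j\le\eta/2$.

Suppose that the current limit $x^j$ lies in $Z$ and that $\operatorname{dist}(x^j,\mathbb Ry)\ge\eta$. The Hahn–Banach theorem gives $\xi$ with
$$\langle\xi,x^j\rangle=\theta,\qquad\langle\xi,y\rangle=-1,\qquad\|\xi\|\le M',$$
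where $M'$ does not depend on $j$. Add a term with this $\xi$ and a small coefficient $\omega$, and let $x^{j+1}$ be the new limit.

By first choosing a late index and then taking $\omega$ small, Lemma 3.9 makes an iterate $\tilde x$ of the new run, beyond the last nonzero $\alpha_k$, as close to $x^j$ as we wish. The new cone contains $y$ and $x^j+\theta y$. Hence (3.7) gives $V(x^{j+1})\le V(\tilde x)$, $c(x^{j+1})\ge c(\tilde x)$, and
$$-\langle\nabla g(x^{j+1})-\nabla g(\tilde x),x^j\rangle\le\theta\big[c(x^{j+1})-c(\tilde x)\big].$$
By (3.6), the left side equals $V(\tilde x)-V(x^{j+1})+D(x^j,x^{j+1})-D(x^j,\tilde x)$. For small $\omega$ we therefore have
$$V(x^{j+1})\le V(x^j)+\kappa_j,\qquad c(x^{j+1})\ge c(x^j)-\kappa_j,$$
$$V(x^j)-V(x^{j+1})+D(x^j,x^{j+1})\le\theta\big[c(x^{j+1})-c(x^j)\big]+\kappa_j.$$
The limits thus stay in $Z$. After $N$ additions,
$$V(x^0)-V(x^N)+\sum_{j<N}D(x^j,x^{j+1})\le\eta.\tag{3.8}$$

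Since $\langle\xi,x^j-x^{j+1}\rangle\ge\theta$, each term of the sum is at least $\beta(\theta/M')^2$. The process must therefore stop. At that point
$$\operatorname{dist}(x^N,\mathbb Ry)<\eta,\qquad|V(x^N)-V(x^0)|\le\eta,\qquad c(x^N)\ge c(x^0)-\eta.$$
As $\eta\downarrow0$, these terminal points are bounded and approach the line $\mathbb Ry$. Any cluster point $sy$ has $c(sy)\ge c(x^0)>0$, so $s>0$. It also has $V(sy)=V(x^0)$, so $s=t$. ∎

**Theorem 3.13.** *Let $g$ be globally admissible on an infinite-dimensional space $E$.*

(a) *There are $T$ and $x_0$ such that Zheng's method (1.2), with $C=E$, does not converge in norm.*

(b) *If $E$ is not isomorphic to a Hilbert space, there are a closed subspace $C$, points $u,x_0\in C$, a mapping $T$, and weights satisfying $(H_5)$, such that (1.3) does not converge in norm.*

*In both cases $T$ is the gradient of a convex function, is Lipschitz and weak-to-norm sequentially continuous, and has a zero in $C$.*

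*Proof.* In case (b), Lemma 2.3 provides a separable closed subspace $C$ that is not isomorphic to a Hilbert space. We work in $C$, and extend the functionals $\xi_i$ to $E$ at the end. Take $z,u$ from Lemma 3.11 and translate so that $z=0$. In both cases normalize $g$ as above.

Choose $x_0\ne0$ and $r>0$ with $r<V(x_0/2)<2r$. Call a pair $(\mathcal S,y)$ *good* if $y$ is interior for $\mathcal S$, $r<V(y)<2r$, and
$$\langle\nabla g(x(\mathcal S)),y\rangle>\langle\nabla g(y),y\rangle.\tag{3.9}$$
The state $T=0$, $\alpha_k\equiv0$ is good with $y=x_0/2$. For a good pair, (2.1) gives $V(x(\mathcal S))>V(y)$. So Lemma 3.12 applies, with $t>1$.

*Changing direction.* Let $(\mathcal S,y)$ be good, and put $x=x(\mathcal S)$. Consider the open set of interior points $y'$ satisfying
$$0<\langle\nabla g(x),y'\rangle<r/2,\qquad r<V(y')<\min\{2r,V(x)\}.$$
It is nonempty. Indeed, in infinite dimensions there is $w$ annihilated by $\nabla g(x)$ and all the $\xi_i$, with $V(w)=V(y)$. The set contains $w+sy$ for small $s>0$.

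For any $y'$ in this set, Lemma 3.12 gives a state $\mathcal S'$ with limit close to $ty'$, where $t>1$. Thus we may arrange that $(\mathcal S',y')$ is good. Since $\langle\nabla g(y'),y'\rangle\ge V(y')>r$ and $\|y'\|^2\le2r/\beta$, we obtain
$$\|\nabla g(x(\mathcal S'))-\nabla g(x(\mathcal S))\|\ge\sqrt{r\beta/8}.\tag{3.10}$$

*Inserting an anchor step.* Let $(\mathcal S,y)$ be good, and suppose that $y$ satisfies the inequality in (3.4) with $z=0$ and a number $\nu$. Write $c=\langle\nabla g(\cdot),y\rangle$. For $t>1$, monotonicity of $\nabla g$ gives
$$c(\nu u+(1-\nu)ty)\ge c(\nu u+(1-\nu)y)>c(y).$$
Use Lemma 3.12 to bring the limit close to such a point $ty$. Then set $\alpha_n=\nu$ at a sufficiently late index $n$. The new run satisfies $c(x_{n+1})>c(y)$, and (3.7) preserves this inequality in the limit. The new state is therefore good with the *same* $y$. We can repeat this step any finite number of times with the *same* $\nu$.

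*The stages.* In case (a), each stage is a change of direction, and all $\alpha_k$ remain zero. In case (b), stage $j\ge1$ has three parts.

1. Change direction to a point satisfying (3.4) with some $\nu_j<1/j$. Lemma 3.11 makes this possible.
2. Insert $\lceil1/\nu_j\rceil$ anchor steps of size $\nu_j$.
3. If $\alpha_{j-1}=0$, replace it by a sufficiently small number in $(0,1/j)$.

The third operation preserves goodness. Indeed, (3.9) holds with a late iterate in place of $x(\mathcal S)$, persists there by Lemma 3.9, and passes to the limit by (3.7).

*Passage to the limit.* List the successive states as $\mathcal S_1,\mathcal S_2,\dots$. Once $\mathcal S_i$ is built, choose $n_i>n_{i-1}$ such that its run satisfies
$$\|\nabla g(x_{n_i})-\nabla g(x(\mathcal S_i))\|<1/i.\tag{3.11}$$
By Lemma 3.9, there is $\delta_i>0$ such that (3.11) survives added weight at most $\delta_i$ and changes of size at most $\delta_i$ in $\alpha_0,\dots,\alpha_{n_i}$. In building $\mathcal S_l$, keep the added weight, and any change made in part 3, below $2^{-l}\min_{i<l}\delta_i$. Insert anchor steps only at indices beyond $n_{l-1}$.

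The mappings converge uniformly on bounded sets to a mapping $T$ of weight at most $\sigma\beta$. It is the gradient of $\frac12\sum_i\omega_i\max\{\langle\xi_i,\cdot\rangle,0\}^2$ and has all the stated properties. In case (b), the limiting weights are positive and tend to zero, and each stage contributes at least $1$ to their sum.

The final run satisfies every inequality (3.11). Since (3.10) occurs at every stage, $\{\nabla g(x_k)\}$ is not a Cauchy sequence. Hence $\{x_k\}$ does not converge in norm. ∎

**Corollary 3.14.** *For a reflexive real Banach space $E$, the following are equivalent.*

(a) *There is a globally admissible $g$ such that (1.3) converges in norm whenever $C$ is closed and convex, $u,x_0\in C$, $DVI(C,T)\ne\emptyset$, and $(H_2)$ and $(H_5)$ hold.*

(b) *$E$ is isomorphic to a Hilbert space.*

*Proof.* Theorem 3.13(b) gives (a)⇒(b). For the converse, apply Theorem 3.6 to the square of an equivalent Hilbert norm. ∎

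**Remark 3.15.** The hypothesis in [17] that $T$ has no zero in $C$ does not remove these examples. Carry out the construction in a closed hyperplane $\ker\zeta$; for Theorem 3.10 this needs $\dim E\ge3$ and a translation. Extend the convex function to be constant along a vector outside the hyperplane, and add the constant $\zeta$ to its gradient. The resulting monotone mapping has no zero, while the solution set and all iterates are unchanged.

## 4. APPLICATIONS

### 4.1. Split equality problems with nonnegative unknowns

Although (1.3) can diverge on $L^p$, it converges on the positive cone when $g$ is the power function.

**Corollary 4.1.** *Let $E_i=L^{p_i}(\mu_i)$ with $1<p_i\le2$, let $g_i=\frac1{p_i}\|\cdot\|^{p_i}$, and suppose that $C_i$ consists of nonnegative functions. Under $(H_1)$, $(H_2)$, $(H_4)$ and $(H_5)$, Algorithm 3.2 converges strongly to $\overrightarrow\Pi_\Omega u$ for every $u\in C$.*

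*Proof.* In each component, for $u,x\ge0$,
$$D(u,x)=g(u)+(p-1)g(x)-\int u\,x^{p-1}\,d\mu.$$
The second term is uniformly convex on bounded sets, and the integral is concave in $x$. Apply Lemma 3.4(a) and Theorem 3.6. ∎

### 4.2. Reverse information projections

On $(0,\infty)^d$, the entropy $\sum_i(x_i\log x_i-x_i)$ generates the Kullback–Leibler distance
$$D(x,y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big).$$
Let $K_1,\dots,K_m\subseteq\mathbb R^d$ be closed convex sets whose intersection $\Omega$ contains a positive vector. The left projections $\Pi_{K_j}$, also called information projections, preserve positivity and satisfy (2.2); see [8, 1].

**Corollary 4.2.** *Let $u$ and $x_0$ be positive, and define*
$$v_k=\Pi_{K_m}\cdots\Pi_{K_1}x_k,\qquad x_{k+1}=\alpha_ku+(1-\alpha_k)v_k.$$
*Under $(H_5)$, $x_k$ converges to the minimizer $z$ of $D(u,\cdot)$ over the positive vectors of $\Omega$.*

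*If instead $\alpha_k=1-e^{-1/\sqrt n}$ for $k<n$, then some $k<n$ satisfies*
$$D(u,x_{k+1})\le D(u,z)+\frac{D(z,x_0)}{\sqrt n},\qquad \Delta_k\le\frac{D(u,z)}{\sqrt n}+\frac{D(z,x_0)}n.$$
*Here $\Delta_k$ is the sum of the distances $D(\text{output},\text{input})$ over the $m$ projections in sweep $k$.*

*Proof.* The function $F=D(u,\cdot)$ is strictly convex and has compact sublevel sets in $(0,\infty)^d$. So $z$ exists and is unique. Since $D(z,\cdot)$ is convex, (2.2) shows that all iterates and intermediate projections stay in the compact convex set
$$C=\{x>0:D(z,x)\le\max\{D(z,u),D(z,x_0)\}\}.$$
Extend the entropy quadratically, coordinate by coordinate, outside a box containing $C$. This gives an admissible function with the same distance on $C$, where $F$ is strongly convex.

By (2.2), $D(z,x_k)-D(z,v_k)\ge\Delta_k$. If $\Delta_k\to0$ along a subsequence, the cluster points of $v_k$ along it lie in every $K_j$. Theorem 3.5, applied to $\Omega\cap C$, proves convergence.

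For the estimate, convexity of $F$ and its decrease towards $u$ allow $\kappa=F(z)-F(x_{k+1})$ in Lemma 3.3. Thus
$$\Delta_k+n^{-1/2}\big[F(x_{k+1})-F(z)\big]\le D(z,x_k)-D(z,x_{k+1}).$$
For some $k<n$ the right side is at most $D(z,x_0)/n$. Both bounds follow, since $F\ge0$ and $\Delta_k\ge0$. ∎

For tables with prescribed positive row and column sums, a sweep is one round of iterative proportional fitting. Mixing in the observed positive table $u$ after each round therefore yields the maximizer of $\sum u_{ij}\log x_{ij}$. This is the multinomial maximum likelihood estimate with those margins.

### 4.3. Bregman resolvents

For a monotone Lipschitz mapping $T$, let $\operatorname{Res}a$ be the unique $v\in C$ satisfying (see [3])
$$\langle\nabla g(v)-\nabla g(a)+Tv,w-v\rangle\ge0\qquad(w\in C).\tag{4.1}$$

**Corollary 4.3.** *Theorems 3.7, 3.10 and 3.13 and Corollaries 3.8 and 3.14 remain true when $R_k$ is replaced by $\operatorname{Res}$ and $T$ ranges over monotone Lipschitz mappings.*

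*Proof.* We check the properties of $R_k$ used in their proofs. Taking $w=z$ in (4.1) and using (2.1) gives Lemma 3.2(a). If $a_k\rightharpoonup\bar a$ and $v_k-a_k\to0$, then (4.1) gives $\liminf\langle Tv_k,w-v_k\rangle\ge0$, and monotonicity gives Lemma 3.2(b).

Adding (4.1) for two sets of data yields
$$2\beta\|v'-v\|\le\|\nabla g(a')-\nabla g(a)\|+\|T'v-Tv\|,$$
which replaces Lemma 3.9. For constant $T$, the resolvent is the point $p$ of Algorithm 3.1 with step $1$. Finally, for $C=E$ we have $\nabla g(v)-\nabla g(a)=-Tv$, which for a state lies in the span of the $\xi_i$. ∎

## 5. NUMERICAL EXAMPLE

The following example can be computed exactly. It shows the difference between the two projections.

**Example 5.1.** On $\mathbb R^2$ take
$$g(s,t)=\tfrac23\big(|s|^{3/2}+|t|^{3/2}\big),\qquad C=\{(s,t):0\le t\le s\le4\},\qquad T\equiv(1,-1).$$
Let $u=x_0=(4,0)$, $\lambda_k=1$ and $\alpha_k=1/(k+2)$. The solution set is $\Omega=\{(m,m):0\le m\le4\}$, and
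$$\Pi_\Omega u=(1,1),\qquad\overrightarrow\Pi_\Omega u=(2,2).$$

For $a=(s,t)\in C$, let $\sqrt m=(\sqrt s+\sqrt t)/2$. At $(m,m)$, the gradient of $D(\cdot,a)+\langle T,\cdot\rangle$ is a nonnegative multiple of $(1,-1)$. Thus $p=R_ka=(m,m)$.

Write $R_kx_k=(m_k,m_k)$ and $M_k=(k+1)m_k$. Then $M_0=1$ and
$$2\sqrt{M_{k+1}}=\sqrt{M_k+4}+\sqrt{M_k},\qquad\text{so}\qquad M_{k+1}=M_k+2-\frac1{M_{k+1}}.$$

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $m_k$ | 1.0000 | 1.3090 | 1.4634 | 1.5574 | 1.6213 |

Induction gives $k+1\le M_k\le2(k+1)$. Summing the recurrence, we obtain
$$2-m_k=\frac1{k+1}\sum_{j=0}^k\frac1{M_j},$$
which has exact order $(\log k)/k$. The first projected point is the left projection $(1,1)$. The iteration then leaves it and converges to the right projection $(2,2)$, as Corollary 4.1 predicts.

## 6. CONCLUSIONS

In a Bregman geometry, Halpern's original convex combination and the dual combination select different solutions. Under property (Q), the original combination computes the right projection. This gives a strong convergence theorem for the split equality algorithm of [17] as it is written, and a method for reverse information projections. For open sets of anchors, convexity of the right balls is necessary and sufficient for this behaviour.

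Among globally admissible functions, some choice makes (1.3) converge strongly for all problems exactly when the space is isomorphic to a Hilbert space. No such choice makes Zheng's method strongly convergent in infinite dimensions, even for smooth convex minimization.

The weights in Theorem 3.13(b) are constructed together with the problem and are not monotone. Theorem 3.10 allows any weights satisfying $(H_5)$, but requires a nonquadratic $C^3$ piece of $g$. We do not know whether the implication (a)⇒(b) of Corollary 3.14 remains true when the weights are restricted to $\alpha_k=1/(k+2)$.
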